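\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\SU}{\mathsf{SU}(2)}

\title{A short proof that the Eisert-Wilkens-Lewenstein scheme\\
with $\SU$ strategies preserves strong isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The purpose of this note is to simplify the proof of a theorem of Fr\k{a}ckiewicz: if two $n$-player games with two strategies per player are strongly isomorphic, then so are their Eisert-Wilkens-Lewenstein quantum counterparts with strategy sets $\SU$. We label the rows of each player's unitary matrix by that player's classical strategies. The quantum payoff is then given by a formula in which neither the players nor their strategies are ordered, and the theorem follows by one substitution.
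\end{abstract}

\section{Introduction}
The Eisert-Wilkens-Lewenstein (EWL) scheme \cite{ewl} and its multiplayer version \cite{bh} turn a game with two strategies per player into a quantum game. To apply the scheme one has to number the players and decide which strategy of each player comes first. Fr\k{a}ckiewicz \cite{fr} proposed that an acceptable scheme should not depend on these choices, in the sense that it should preserve strong isomorphism. He proved that the EWL scheme with strategy sets $\SU$ passes this test \cite[Proposition~1]{fr}. The criterion has also been applied to Marinatto-Weber type schemes \cite{frmw} and to EWL games with three or four unitary strategies \cite{three}, \cite{four}.

The only proof for $n$ players that we know of is the original one. It defines the isomorphism through an angle parametrization of $\SU$ and converts that definition into a product of bit flips. It then introduces a $2^n\times 2^n$ matrix that permutes the qubits, uses its conjugation action on tensor products, and commutes both this matrix and the flips past the entangling gate. Finally it matches the resulting operator with the classical isomorphism, a step worked out there for a three-player example. Paper \cite[Proposition~1]{four} gives a direct verification based on the trigonometric formula for the payoffs, but it covers only $2\times 2$ games and does not permute the players.

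Our proof replaces these steps with one observation. If the rows of a player's matrix are labeled by that player's classical strategies, the arbitrary choices disappear from the payoff formula (Lemma~\ref{lem}). An isomorphism of classical games then only renames rows and reorders the factors in a product of complex numbers. No parametrization, qubit permutation operator or commutation relation is needed, and players and strategies are handled at the same time.

The theorem belongs to \cite{fr}, and the isomorphism we arrive at is, up to sign, the one found there. Expanding EWL amplitudes into products of matrix entries is also a familiar computation; see \cite[Section~3.2]{koh} for an $n$-player instance with two-parameter strategies. What we contribute is the order-free reading of this expansion and the resulting proof. The complete argument consists of Lemma~\ref{lem} and the proof of Proposition~\ref{prop}. The examples are not part of it. They show that the same formula also gives the accompanying results of \cite{fr} on two-parameter strategies and on the converse implication.

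\section{Preliminaries}
We use the same notions of game, isomorphism and quantum scheme as \cite{fr}.

\subsection{Strong isomorphism}
A game in strategic form $\Gamma=(N,(S_k)_{k\in N},(u_k)_{k\in N})$ has players $N=\{1,\dots,n\}$, strategy sets $S_k$, and real payoff functions $u_k$ on the set of profiles $S=\prod_{k\in N}S_k$. The next definition comes from \cite{ggs}.

\begin{definition}
Let $\Gamma$ and $\Gamma'=(N,(S'_k)_{k\in N},(u'_k)_{k\in N})$ be games in strategic form. A permutation $\eta$ of $N$ and bijections $\varphi_k\colon S_k\to S'_{\eta(k)}$ induce a bijection $f\colon S\to S'$ by the rule $f(s)_{\eta(k)}=\varphi_k(s_k)$. We call $f=(\eta,(\varphi_k)_{k\in N})$ a \emph{strong isomorphism} if
\begin{equation}
u'_{\eta(j)}(f(s))=u_j(s)\quad\text{for all } j\in N,\ s\in S.
\end{equation}
\end{definition}

Suppose that every player has two strategies. We write $\bar s$ for the profile obtained from $s$ when all players switch to their other strategy. A bijection between two-element sets sends the other element to the other element, so
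\begin{equation}\label{bar}
f(\bar s)=\overline{f(s)}.
\end{equation}
Complex conjugation will be denoted by an asterisk.

\subsection{Eisert-Wilkens-Lewenstein scheme}
Let each $S_k$ consist of two strategies listed in a fixed order. For $a\in S_k$, the symbol $|a\rangle$ means $|0\rangle$ if $a$ is the first strategy and $|1\rangle$ if it is the second. For $s\in S$ we put $|s\rangle=|s_1\rangle\otimes\dots\otimes|s_n\rangle$.

In the quantum game $\Gamma_{EWL}$, player $k$ picks a matrix $U_k$ from a set $D_k\subseteq\SU$. The profile $U=(U_k)_{k\in N}$ produces the state
\begin{equation}\label{state}
|\Psi_U\rangle=J^\dagger(U_1\otimes\dots\otimes U_n)J|0\rangle^{\otimes n},
\qquad
J=\frac{I^{\otimes n}+\ii\sigma_x^{\otimes n}}{\sqrt2},
\qquad
\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation}
Player $j$ receives the expected value of the observable $M_j=\sum_{s\in S}u_j(s)|s\rangle\langle s|$, that is,
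\begin{equation}\label{payoff}
v_j(U)=\sum_{s\in S}u_j(s)\,|\langle s|\Psi_U\rangle|^2 .
\end{equation}
We label the rows of $U_k$ by the elements of $S_k$ and write
\[
U_k(a,b)=\langle a|U_k|b\rangle,\qquad a\in S_k,\ b\in\{0,1\}.
\]

\begin{lemma}\label{lem}
The payoffs in $\Gamma_{EWL}$ are
\begin{equation}\label{key}
v_j(U)=\frac14\sum_{s\in S}u_j(s)\,\bigl|g_U(s)-\ii g_U(\bar s)\bigr|^2,
\quad\text{where}\quad
g_U(s)=\prod_{k\in N}U_k(s_k,0)+\ii\prod_{k\in N}U_k(s_k,1).
\end{equation}
\end{lemma}

\begin{proof}
Since $\sqrt2\,J|s\rangle=|s\rangle+\ii|\bar s\rangle$, we have
\[
2\langle s|\Psi_U\rangle
=\bigl(\langle s|-\ii\langle\bar s|\bigr)(U_1\otimes\dots\otimes U_n)
\bigl(|0\rangle^{\otimes n}+\ii|1\rangle^{\otimes n}\bigr)
=g_U(s)-\ii g_U(\bar s).\qedhere
\]
\end{proof}

\section{Strong isomorphism in Eisert-Wilkens-Lewenstein quantum games}
Formula (\ref{key}) uses no ordering of $N$ or of the sets $S_k$. An ordering can therefore matter only through the sets $D_k$ of admissible matrices. It was shown in \cite{fr}, by comparing Nash equilibria, that it does matter for the two-parameter strategies. We begin with a direct example of this. In all the examples the classical strategies are called $0$ and $1$.

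\begin{example}
Let $n=2$ and restrict both players to the two-parameter set considered in \cite{fr}, which consists of the matrices
\[
U_k=\begin{pmatrix}z_k&\ii r_k\\ \ii r_k&z_k^*\end{pmatrix},
\qquad z_k\in\mathbb C,\quad r_k\ge0,\quad |z_k|^2+r_k^2=1.
\]
Let $\Gamma$ pay both players $1$ at the profile $00$, let $\Gamma'$ pay both players $1$ at the profile $11$, and let all other payoffs be $0$. These games are strongly isomorphic. Here $g_U(00)=z_1z_2-\ii r_1r_2$ and $g_U(11)=-r_1r_2+\ii z_1^*z_2^*$, so (\ref{key}) gives
\[
v_j(U)=\bigl(\operatorname{Re}(z_1z_2)\bigr)^2,
\qquad
v'_j(U)=\bigl(\operatorname{Im}(z_1z_2)-r_1r_2\bigr)^2 .
\]
In $\Gamma_{EWL}$ the strategy with $z_1=0$ forces the payoff $0$ whatever the opponent does. In $\Gamma'_{EWL}$ neither player has such a strategy, because the reply $(-\ii z^*,r)$ to $(z,r)$ yields the payoff $1$. Hence the quantum games are not strongly isomorphic.
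\end{example}

With the full group $\SU$, the rows of a matrix can always be exchanged at the cost of a factor $\ii$, which restores the determinant. Let us see how this works for the mapping studied in \cite[Example~4]{fr}.

\begin{example}
Let $n=3$ and let $f(s_1,s_2,s_3)=(1-s_3,\,s_1,\,1-s_2)$ be a strong isomorphism from $\Gamma$ to $\Gamma'$. For $U\in\SU^3$ take $U'=(\ii\sigma_xU_3,\,U_1,\,\ii\sigma_xU_2)$. Then
\[
U'_1(1-s_3,b)\,U'_2(s_1,b)\,U'_3(1-s_2,b)=-U_1(s_1,b)\,U_2(s_2,b)\,U_3(s_3,b)
\]
for $b=0,1$. Thus $g_{U'}(f(s))=-g_U(s)$, and the sign has no effect on (\ref{key}).
\end{example}

The general case takes no more work.

\begin{proposition}[Fr\k{a}ckiewicz \cite{fr}]\label{prop}
Suppose that $\Gamma$ and $\Gamma'$ are strongly isomorphic $n$-player games in which every player has two strategies. Then the quantum games $\Gamma_{EWL}$ and $\Gamma'_{EWL}$ with $D_k=D'_k=\SU$ for all $k\in N$ are strongly isomorphic.
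\end{proposition}

\begin{proof}
Take a strong isomorphism $f=(\eta,(\varphi_k)_{k\in N})$ from $\Gamma$ to $\Gamma'$. Send the strategy $U_k$ of player $k$ to the strategy $U'_{\eta(k)}$ of player $\eta(k)$ obtained by renaming the rows:
\begin{equation}\label{rename}
U'_{\eta(k)}(\varphi_k(a),b)=c_k\,U_k(a,b),
\end{equation}
where $c_k=1$ if $\varphi_k$ keeps the order of the two strategies and $c_k=\ii$ if it reverses it. This map is left multiplication by $I$ or by $\ii\sigma_x\in\SU$, so it is a bijection of $\SU$.

Put $a=s_k$ in (\ref{rename}) and multiply over $k$, once for $b=0$ and once for $b=1$. This gives $g_{U'}(f(s))=c\,g_U(s)$ for all $s\in S$, where $c=\prod_kc_k$ has modulus $1$. Now write (\ref{key}) for $\Gamma'$ as a sum over the profiles $f(s)$ and use (\ref{bar}). For every $j\in N$,
\[
v'_{\eta(j)}(U')
=\frac14\sum_{s\in S}u'_{\eta(j)}(f(s))\,\bigl|g_{U'}(f(s))-\ii g_{U'}(f(\bar s))\bigr|^2
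=\frac14\sum_{s\in S}u_j(s)\,\bigl|g_U(s)-\ii g_U(\bar s)\bigr|^2
=v_j(U).\qedhere
\]
\end{proof}

The proof uses only one property of $\SU$, so it applies unchanged to any common strategy set $D\subseteq\SU$ with $\ii\sigma_xD=D$. For $2\times2$ games a closure condition of this kind appears in \cite[Proposition~2]{four}.

The implication in Proposition~\ref{prop} cannot be reversed \cite[Example~5]{fr}. The construction given there, an exchange of the antidiagonal entries of a bimatrix, is also easy to check with (\ref{key}).

\begin{example}
Let $n=2$, $D_k=D'_k=\SU$ and $u'_j(s_1,s_2)=u_j(s_2,s_1)$. With $\omega=\mathrm e^{\ii\pi/4}$, define bijections of $\SU$ by
\[
U'_1=\operatorname{diag}(\omega,\omega^*)\,U_1,
\qquad
U'_2=\operatorname{diag}(\omega^*,\omega)\,U_2 .
\]
They multiply the values of $g_U$ at $00$, $01$, $10$, $11$ by $1$, $\ii$, $-\ii$, $1$, respectively. Hence the moduli in (\ref{key}) are unchanged at $00$ and $11$, while
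\[
g_{U'}(01)-\ii g_{U'}(10)=-\bigl(g_U(10)-\ii g_U(01)\bigr),
\qquad
g_{U'}(10)-\ii g_{U'}(01)=g_U(01)-\ii g_U(10).
\]
It follows that $v'_j(U')=v_j(U)$, so $\Gamma_{EWL}$ and $\Gamma'_{EWL}$ are strongly isomorphic. Now choose $u_j(s)=s_j$. In $\Gamma$ each player can change his own payoff by a unilateral deviation, and in $\Gamma'$ neither player can. The classical games are therefore not strongly isomorphic.
\end{example}

\section{Conclusions}
For games with two strategies per player, the EWL payoff can be written without ordering the players or their strategies. When the strategy sets are $\SU$, the only trace of the ordering is the sign of a determinant, and this sign is corrected by a phase factor that the payoffs do not detect. This is why the scheme preserves strong isomorphism for any finite number of players. The same formula locates the failure of the two-parameter model in its strategy set, which is not invariant under an exchange of rows, even up to phase.

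\end{document}
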